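\documentclass{article}

\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Rej}{Rej}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\poly}{poly}

\title{Derandomizing Statistical Learning at Triply Logarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many additional examples does a deterministic learner need to match the expected risk of a given randomized learner, up to $\eps$, on every distribution? On a finite domain $\cZ$, a random seed of about $\log\log|\cZ|$ bits is always sufficient and sometimes necessary, and extracting it from the data takes about $\log\log|\cZ|/\eps$ examples. We improve the dependence on the domain exponentially: for every bounded loss, every hypothesis class and every learner, $\tilde O(\log\log\log|\cZ|/\eps)$ additional examples suffice. These examples may have far less entropy than the seed they replace. The learner uses them to choose among candidates by means of tournaments, and each choice halves the number of random bits still needed. For infinite domains the bound becomes $\tilde O(\log d/\eps)$, where $d$ is the pseudo-dimension of the loss class. We also prove a lower bound of $\Omega(\log^*|\cZ|/\eps)$, so the dependence on the domain cannot be removed. Its exact growth rate remains open.
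\end{abstract}

\section{Introduction}
We study the role of internal randomness in the general learning setting of \citet{Vapnik95}. A learning problem consists of a domain $\cZ$ of examples, a set $\cH$ of hypotheses that the learner may output, and a loss $\ell:\cH\times\cZ\to[0,1]$. The risk of $h$ under a distribution $\cD$ over $\cZ$ is $L_\cD(h)=\E_{z\sim\cD}[\ell(h,z)]$. A \emph{randomized learner} $\cA$ on $m$ examples maps each sample $S\in\cZ^m$ to a distribution over $\cH$, and a \emph{deterministic learner} maps it to a single hypothesis. Given a randomized learner $\cA$, we seek a deterministic learner $\cA'$ on $m+n$ examples such that
\begin{equation}
\label{eq:goal}
R_\cD(\cA')\le R_\cD(\cA)+\eps\ \text{ for every }\cD,\qquad\text{where }R_\cD(\cA)=\E_{S\sim\cD^m}\,\E_{h\sim\cA(S)}[L_\cD(h)].
\end{equation}
The question is how large the overhead $n$ has to be. We take $\cZ$ and $\cH$ to be countable, so no measurability issues arise. We write $\log$ for the binary logarithm and $\tilde O(x)$ for $x\cdot\poly\log x$.

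In some classical cases no overhead is needed. For convex problems one can output the mean of $\cA(S)$. For finitely many atomless distributions and finitely many decisions, randomization can be eliminated exactly \citep{DWW51}. Outside such cases, randomized learners arise naturally. The generic learning rule of \citet{SSSS10} for the general setting is randomized, and so are the proper learners based on distributional regularization of \citet{ADDST25}. In the related model of proper learning from positive examples, some classes can be learned only with randomness \citep{BMMZ26}, and deterministic learnability can be independent of ZFC \citep{BMM26}. These results do not determine the overhead in~\eqref{eq:goal}.

The following example shows why one cannot simply fix the coins. Let $\cH=[N]$, let $\cZ$ consist of the subsets of $[N]$ of size $N/2$, and let $\ell(h,z)=1\{h\in z\}$. A uniformly random hypothesis has risk $1/2$ under every distribution, and choosing it needs no data. On the other hand, any fixed list of $N/2$ hypotheses is contained in some $z$, and under the point mass on $z$ all of them have risk $1$. A learner that ignores the data thus needs about $\log N\approx\log\log|\cZ|$ random bits.

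Two standard tools give a general upper bound of this order. By the sampling argument of \citet{Newman91}, $\cA(S)$ can be replaced by the uniform distribution on a list of $O(\log|\cZ|/\eps^2)$ hypotheses. Choosing an entry takes $b=\log\log|\cZ|+O(\log(1/\eps))$ bits. The order of two distinct examples is an unbiased bit \citep{vN51}, so $O(b/\eps)$ examples supply the seed, unless one point has mass about $1-\eps$, in which case it is enough to minimize the loss at that point. We know of no earlier general bound that is substantially better. Extraction of a seed also cannot do much better: if $\cD$ is uniform on $n^2$ points, then $n$ examples reveal almost none of its support and have entropy only $2n\log n$. This suggests that $\log\log|\cZ|$ is essentially the true cost of determinism. We show that it is not.

\subsection*{Our contributions}
We first show that the overhead cannot be bounded in terms of $\eps$ alone. Here $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most $1$.

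\begin{theorem}
\label{thm:lower}
For all integers $n\ge2$ and $1\le k\le n$, there is a learning problem with a $\{0,1\}$-valued loss and $\log^*|\cZ|\le 3k+\log^*(n+1)$ such that:
\begin{enumerate}
\item A randomized learner that uses no examples has $R_\cD\le1/(8n)$ for every $\cD$.
\item Every deterministic learner on $n$ examples has $R_\cD\ge k/(4n)$ for some $\cD$ with $\min_hL_\cD(h)=0$.
\end{enumerate}
\end{theorem}

For $\eps\le1/16$ and $k\ge\log^*(1/\eps)$, take $n=\lfloor k/(16\eps)\rfloor$. The two risks then differ by more than $\eps$, and $\log^*|\cZ|=O(k)$. Hence~\eqref{eq:goal} can require an overhead of $\Omega(\log^*|\cZ|/\eps)$, on arbitrarily large domains.

Our main result is that the overhead nevertheless grows exponentially more slowly than the length of the seed.

\begin{theorem}
\label{thm:upper}
Let $\cZ$ be finite, let $0<\eps\le1/2$, and let $k\ge1$ be an integer with $(1/\eps)^{2^k}\ge\log|\cZ|$. In particular, for $|\cZ|\ge16$ one may take
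\[
k=\lceil\log\log\log|\cZ|\rceil .
\]
For every learning problem on $\cZ$ and every randomized learner $\cA$ on $m$ examples, there is a deterministic learner $\cA'$ on $m+n$ examples that satisfies~\eqref{eq:goal}, where
\[
n=O\left(\frac{k}{\eps}\cdot\min\left\{k,\ \log^2\frac{k}{\eps}\right\}\right).
\]
\end{theorem}

The implied constant is universal. The learner $\cA'$ always returns a hypothesis that $\cA$ could have returned on the first $m$ examples. It is therefore proper whenever $\cA$ is, and it respects any other constraint on the output of $\cA$.

Theorem~\ref{thm:lower} shows that some assumption is needed for infinite domains. Finite pseudo-dimension is enough. The pseudo-dimension of a problem is the VC-dimension of the sets $\{(z,\theta):\ell(h,z)>\theta\}$ for $h\in\cH$.

\begin{theorem}
\label{thm:infinite}
For every learning problem of pseudo-dimension $d$, on a finite or infinite domain, the conclusion of Theorem~\ref{thm:upper} holds with $k=O(\log(d+2))$.
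\end{theorem}

For comparison, the general guarantee for empirical risk minimization requires a number of examples linear in $d$. Since $d\le\log|\cH|$, the theorem also gives an overhead of $\tilde O(\log\log|\cH|/\eps)$ for finite classes.

\textbf{Discussion of implications.} Agnostic problems typically need $\Omega(1/\eps^2)$ examples even with randomness. The overhead in Theorem~\ref{thm:upper} is then a lower-order term as soon as $\eps\ll(\log\log\log|\cZ|)^{-2}$. The theorem also transfers lower bounds: a sample complexity lower bound proved only against deterministic learners, for instance by an adversary argument, holds for randomized learners up to this overhead and an additive $\eps$ in the risk.

Our bounds match, at $\Theta(1/\eps)$, when $1/\eps\le|\cZ|\le2^{\poly(1/\eps)}$; see the end of Section~\ref{sec:lower}. For larger domains they do not match, and we have not determined where between $\log^*|\cZ|$ and $\log\log\log|\cZ|$ the correct dependence lies. All results concern the number of examples only. Our learner is not computationally efficient.

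\section{Limits of derandomization}
\label{sec:lower}
This section proves Theorem~\ref{thm:lower}. We look for $k$ examples such that the learner fails on each of them whenever that example is missing from the sample. This resembles a hat guessing game \citep{BHKL08}, and such games have also been used to derandomize auctions \citep{AFGHIS05}. The requirement is circular, because each example must be adapted to what the learner does on the others. We resolve this by choosing the examples from families of rapidly increasing size, largest first, as in the cube lemma of \citet{Shelah88}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y_0=n+1$, and for $i=1,\dots,k$ define
\[
g_i=y_{i-1}^{\,n},\qquad w_i=8ng_i,\qquad F_i=\{(i,T):T\subseteq[w_i],\ |T|\le g_i\},\qquad y_i=y_{i-1}+|F_i|.
\]
The domain is $\cZ=\{\bot\}\cup F_1\cup\dots\cup F_k$ and the hypothesis set is $\cH=[w_1]\times\dots\times[w_k]$. The loss is
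\[
\ell(h,\bot)=0,\qquad \ell(h,(i,T))=1\{h_i\in T\}.
\]
A uniformly random $h$ has expected loss at most $g_i/w_i=1/(8n)$ on every example, which proves the first item.

Now fix a deterministic learner $\cA':\cZ^n\to\cH$. We choose examples $z_i\in F_i$ in the order $i=k,\dots,1$. Given $z_{i+1},\dots,z_k$, let
\[
P_i=\{\bot\}\cup F_1\cup\dots\cup F_{i-1}\cup\{z_{i+1},\dots,z_k\},\qquad T_i=\{\cA'(S)_i:S\in P_i^n\}.
\]
Since $k\le n$, we have $|P_i|\le y_{i-1}$ and hence $|T_i|\le g_i$. We may therefore set $z_i=(i,T_i)$.

Let $\cD$ put mass $1/n$ on each $z_i$ and the remaining mass on $\bot$. No $T_i$ is all of $[w_i]$, so some hypothesis has risk zero. The set $P_i$ contains $\bot$ and every $z_j$ with $j\ne i$. Thus a sample $S\sim\cD^n$ that misses $z_i$ lies in $P_i^n$, and then $\ell(\cA'(S),z_i)=1$. It follows that
\[
R_\cD(\cA')\ \ge\ \sum_{i=1}^k\frac1n\Pr[z_i\notin S]\ =\ \frac kn\left(1-\frac1n\right)^n\ \ge\ \frac{k}{4n}.
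\]

It remains to bound the size of the domain. Write $y=y_{i-1}$, so that $y\ge n+1\ge3$. Then $w_i=8ny^n\le8y^y$, and $8y^y+1\le2^{2^y}$ for all integers $y\ge3$. Hence
\[
y_i\le y+2^{w_i}\le2^{8y^y+1}\le2^{2^{2^y}}.
\]
This gives $\log^*y_i\le\log^*y_{i-1}+3$, and $|\cZ|\le y_k$ completes the proof.
\end{proof}

We close with two variants. For $k=1$ we have $P_1=\{\bot\}$, so singleton sets $T$ and $w_1=8n$ suffice. The domain then has $8n+1$ points, which gives an overhead of $\Omega(1/\eps)$ already for $|\cZ|\le1/\eps$. Adding copies of $\bot$ extends this to all larger domains.

The gap also occurs in proper multiclass classification. Following \citet{DS14}, let a label reveal the concept: for $h\in\cH$, define $c_h(z)=h$ if $\ell(h,z)=1$ and $c_h(z)=0$ otherwise. In the realizable case, a randomized learner can output the target if it sees a nonzero label, and a uniformly random $c_h$ otherwise. If nonzero labels have mass $p$, its expected error on $n$ examples is at most $(1-p)^n(p+1/(8n))\le2/n$. A deterministic proper learner, restricted to samples with all labels zero, is a learner for the problem above. Its expected error is therefore at least $k/(4n)$ on some realizable distribution.

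\section{Deterministic learner for general losses}
\label{sec:upper}
We now prove Theorem~\ref{thm:upper}, beginning with the bound $n=O(k^2/\eps)$. The first $m$ examples are used only to form the distribution $\mu=\cA(S)$. Write $\ell(\mu,z)=\E_{h\sim\mu}[\ell(h,z)]$ and $L_\cD(\mu)=\E_{z\sim\cD}[\ell(\mu,z)]$. The task is to turn the remaining examples into a hypothesis whose expected risk is close to $L_\cD(\mu)$.

We first describe the idea. Suppose there is a set $V$ of candidates, and each example $z$ objects to a small subset $B(z)\subseteq V$. We would like one training example to name a candidate to which a fresh example is unlikely to object. By symmetry, this succeeds with probability at least $1/2$ if no two examples object to each other's choices. A classical result on tournaments provides such a rule. We include its short proof in Appendix~\ref{sec:tournament}.

\begin{lemma}[\citealp{Erdos63}]
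\label{lem:tournament}
Let $t\ge1$ and $|V|=8^t$. There is a map $\phi$ from the subsets of $V$ of size at most $t$ to $V$ such that, for any two such subsets $B$ and $B'$, possibly equal,
\[
\phi(B)\notin B'\quad\text{or}\quad\phi(B')\notin B.
\]
\end{lemma}

The lemma tolerates only about $\log|V|$ objections, whereas an example may be bad for a constant fraction of all hypotheses. We close this gap by amplification. Suppose we can sample a candidate to which each fixed $z$ objects with probability at most $2^{-b}$. Form a table of $2^{b/2}$ independent candidates. The lemma lets the data choose from this table, provided each example objects to at most $t=\Theta(b)$ entries. A fixed $z$ violates this condition with probability at most $2^{-bt/2}=2^{-\Theta(b^2)}$. This is the usual union bound for constructing samplers \citep{Zuckerman97}. We may now regard \emph{the whole table} as a single candidate, whose failure exponent is the square of the previous one. After about $\log\log\log|\cZ|$ repetitions the exponent exceeds $\log|\cZ|$, and one fixed table works for every $z$.

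The tables of tables form a tree, which we now define. Fix a prime $q\ge1/\eps$, so that $q^{2^k}\ge\log|\cZ|$. For $j\ge1$, put
\[
t_j=2q^{2^{j-1}},\qquad\text{so that}\qquad t_1=2q,\quad t_{j+1}=t_j^2/2 .
\]
Let $V_j$ and $\phi_j$ be given by Lemma~\ref{lem:tournament} for $t=t_j$. The root of the tree is at level $k$ and the leaves are at level $0$. A node at level $j\ge1$ has one child for each tuple in $V_j^q$. Each leaf $v$ holds a list of $q^4$ hypotheses $h_{v,u}$, indexed by $u\in\mathbb Z_q^4$. We say that
\begin{itemize}
\item $z$ \emph{rejects} a leaf $v$ if $q^{-4}\sum_u\ell(h_{v,u},z)>\ell(\mu,z)+3/q$, and
\item $z$ \emph{rejects} a node at level $j\ge1$ if it rejects more than $t_j$ of its children.
\end{itemize}
Let $\Rej(v)\subseteq\cZ$ be the set of examples that reject $v$. For a node $v$ at level $j\ge1$, a coordinate $i\in[q]$ and an example $z\notin\Rej(v)$, define
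\[
B_{v,i}(z)=\{a_i:\ z\text{ rejects the child }(a_1,\dots,a_q)\text{ of }v\}\subseteq V_j .
\]
For $z\in\Rej(v)$, put $B_{v,i}(z)=\emptyset$. In both cases $|B_{v,i}(z)|\le t_j$, so $\phi_j$ can be applied to this set.

The learner walks from the root to a leaf, spending a block of $q$ examples at each level. Each example of the block names one coordinate of the next child. At the leaf only $4\log q$ random bits are still needed, and these can be read from the order of the data. Fix a linear order on $\cZ$, and call a block $Y\in\cZ^q$ \emph{constant} if all its entries are equal. Since $q$ is prime, a non-constant block has $q$ distinct cyclic shifts. Let $\rot(Y)\in\mathbb Z_q$ be the shift that takes the lexicographically smallest of them to $Y$. A constant block indicates a heavy point, for which we optimize directly. Heavy points are likewise treated separately by \citet{LMZ24} and \citet{NR26} when rounding randomized predictors. Algorithm~\ref{alg:descend} gives the complete procedure.

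\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Randomized learner $\cA$, sample $S\in\cZ^m$, blocks $X^{(1)},\dots,X^{(k)},Y^{(1)},\dots,Y^{(4)}\in\cZ^q$.}
\KwResult{A hypothesis in the support of $\cA(S)$.}
Let $\mu=\cA(S)$. Fill the leaves with the first choice of lists, in a fixed enumeration, that satisfies Lemma~\ref{lem:tree}.\;
Let $v$ be the root.\;
\For{$j=k,\dots,1$}{
  Let $a_i=\phi_j\bigl(B_{v,i}(X^{(j)}_i)\bigr)$ for $i=1,\dots,q$.\;
  Replace $v$ by its child $(a_1,\dots,a_q)$.\;
}
\If{none of $Y^{(1)},\dots,Y^{(4)}$ is constant}{
  \Return{$h_{v,u}$ for $u=(\rot(Y^{(1)}),\dots,\rot(Y^{(4)}))$.}
}
Let $z$ be the common entry of the first constant block among $Y^{(1)},\dots,Y^{(4)}$.\;
\Return{the first $h_{v,u}$ that minimizes $\ell(h_{v,u},z)$.}
\caption{\textsc{TournamentDescent}}
\label{alg:descend}
\end{algorithm}

\paragraph{Analysis.}
We track the mass $\cD(\Rej(v))$ along the walk, using three lemmas. The first says that this mass can be made zero at the root, for all distributions at once.

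\begin{lemma}
\label{lem:tree}
For every $\mu$, the lists can be chosen from the support of $\mu$ so that no $z\in\cZ$ rejects the root.
\end{lemma}

The second says that one step adds little mass.

\begin{lemma}
\label{lem:step}
Fix the lists, a distribution $\cD$ and an internal node $v$. If the algorithm moves from $v$ to $v'$ using a block drawn from $\cD^q$, then
\[
\E[\cD(\Rej(v'))]\le\cD(\Rej(v))+2/q .
\]
\end{lemma}

The third says that the final choice is nearly as good as a random entry of the list.

\begin{lemma}
\label{lem:leaf}
Fix the lists, a distribution $\cD$ and a leaf $v$. If the algorithm returns $\hat h$ at $v$ using four independent blocks drawn from $\cD^q$, then
\[
\E[L_\cD(\hat h)]\le q^{-4}\sum_uL_\cD(h_{v,u})+4/q .
\]
\end{lemma}

We combine the lemmas first and prove them afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, with $n=O(k^2/\eps)$]
Fix $\cD$ and condition on $S$. This determines $\mu$ and the lists. By the definition of rejection, and because losses lie in $[0,1]$, every leaf $v$ satisfies
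\[
q^{-4}\sum_uL_\cD(h_{v,u})=\E_{z\sim\cD}\Bigl[q^{-4}\sum_u\ell(h_{v,u},z)\Bigr]\le L_\cD(\mu)+3/q+\cD(\Rej(v)).
\]
Let $\hat v$ be the leaf that the algorithm reaches. It is independent of $Y^{(1)},\dots,Y^{(4)}$, so Lemma~\ref{lem:leaf} gives
\begin{equation}
\label{eq:final}
\E[L_\cD(\hat h)]\le L_\cD(\mu)+7/q+\E[\cD(\Rej(\hat v))].
\end{equation}
No example rejects the root, by Lemma~\ref{lem:tree}. Each step uses a block that is independent of the current node, so $k$ applications of Lemma~\ref{lem:step} give $\E[\cD(\Rej(\hat v))]\le2k/q$. Averaging over $S$, we obtain
\[
R_\cD(\cA')\le R_\cD(\cA)+\frac{2k+7}{q}\qquad\text{with}\qquad n=(k+4)q .
\]
By Bertrand's postulate there is a prime $q\ge(2k+7)/\eps$ with $q=O(k/\eps)$. This choice gives~\eqref{eq:goal} with $n=O(k^2/\eps)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Draw all entries of all lists independently from $\mu$. Fix $z$, and let $p_j$ be the probability that $z$ rejects a given node at level $j$. We claim that
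\[
p_j\le2^{-6qt_{j+1}}\qquad\text{for }j=0,\dots,k.
\]
For $j=0$, Hoeffding's inequality gives
\[
p_0\le\exp\bigl(-2q^4(3/q)^2\bigr)=e^{-18q^2}\le2^{-12q^2}=2^{-6qt_1}.
\]
A node at level $j\ge1$ has $|V_j|^q=2^{3qt_j}$ children. Their subtrees are disjoint, so $z$ rejects them independently. A union bound over all sets of $t_j$ children yields
\[
p_j\le\bigl(2^{3qt_j}\,p_{j-1}\bigr)^{t_j}\le2^{-3qt_j^2}=2^{-6qt_{j+1}},
\]
which proves the claim. Since $6qt_{k+1}>q^{2^k}\ge\log|\cZ|$, we have $p_k<1/|\cZ|$ for every $z$. With positive probability, therefore, no example rejects the root.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $v$ be at level $j$, and abbreviate $\phi=\phi_j$ and $B_i=B_{v,i}$. Let $x_1,\dots,x_q$ be the block, so that $a_i=\phi(B_i(x_i))$. Define
\[
U_0=\cZ\setminus\Rej(v),\qquad U_i=\{z\in U_{i-1}:a_i\in B_i(z)\}.
\]
If $z\in U_0$ rejects the child $v'=(a_1,\dots,a_q)$, then $a_i\in B_i(z)$ for every $i$. Thus $\Rej(v')\subseteq\Rej(v)\cup U_q$, and it suffices to show that $\E[\cD(U_q)]\le2/q$.

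Condition on $x_1,\dots,x_{i-1}$, which determines $U=U_{i-1}$. Let $z\sim\cD$ be independent of the block, and consider the events
\begin{align*}
G&=\{x_i\in U,\ z\in U,\ \phi(B_i(x_i))\notin B_i(z)\},\\
G'&=\{x_i\in U,\ z\in U,\ \phi(B_i(z))\notin B_i(x_i)\}.
\end{align*}
They have the same probability, because $x_i$ and $z$ are independent draws from $\cD$. By Lemma~\ref{lem:tournament}, their union is the event that both $x_i$ and $z$ lie in $U$. Hence $\Pr[G]\ge\cD(U)^2/2$. On $G$ we have $z\in U_{i-1}\setminus U_i$, so
\[
\E[\cD(U_i)\mid x_1,\dots,x_{i-1}]\le\cD(U_{i-1})-\cD(U_{i-1})^2/2 .
\]
Put $e_i=\E[\cD(U_i)]$. By Jensen's inequality, $e_i\le e_{i-1}(1-e_{i-1}/2)$. If $e_q=0$ we are done. Otherwise all $e_i$ are positive and $1/e_i\ge1/e_{i-1}+1/2$. Summing over $i$ gives $e_q\le2/q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
Write $\bar L=q^{-4}\sum_uL_\cD(h_{v,u})$. All cyclic shifts of a block have the same probability under $\cD^q$. Conditioned on all four blocks being non-constant, the index $u$ is therefore uniform on $\mathbb Z_q^4$, and the expected risk of $\hat h$ is $\bar L$.

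Suppose instead that the first constant block has entry $z$. Then $\ell(\hat h,z)$ is at most the average loss of the list at $z$, so
\[
L_\cD(\hat h)\le\cD(z)\,\ell(\hat h,z)+1-\cD(z)\le\bar L+1-\cD(z).
\]
For each $z$, this case has probability at most $4\cD(z)^q$. Consequently,
\[
\E[L_\cD(\hat h)]\le\bar L+4\sum_z\cD(z)\cdot\cD(z)^{q-1}(1-\cD(z))\le\bar L+4/q .
\]
The last step uses that $qx^{q-1}(1-x)$ is a binomial probability for $x\in[0,1]$, and so is at most $1$.
\end{proof}

\subsection{Reducing the number of blocks}
\label{sec:reuse}
Algorithm~\ref{alg:descend} pays the factor $k$ twice: each step may add mass only $\eps/k$, and each step needs a fresh block. We now use a single block for all $k$ steps, at the cost of logarithmic factors. The analysis is the sample compression argument of \citet{LW86}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, with $n=O((k/\eps)\log^2(k/\eps))$]
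We keep the tree and the rule at the leaf, and change only the walk. Condition on $S$, let $x_1,\dots,x_q$ be the single block, and let $r=\lfloor\log q\rfloor+1\le q$. We maintain the invariant that no example of the block rejects the current node. It holds at the root.

At a node $v$ of level $j$, start with $I_0=[q]$ and do the following for $i=1,\dots,r$. If $I_{i-1}$ is nonempty, choose the smallest index $c\in I_{i-1}$ for which
\[
I_i=\{c'\in I_{i-1}:\phi_j(B_{v,i}(x_c))\in B_{v,i}(x_{c'})\}
\]
has size at most $|I_{i-1}|/2$. Such an index exists, because by Lemma~\ref{lem:tournament} at most half of the ordered pairs $(c,c')\in I_{i-1}^2$ satisfy the displayed condition. If $I_{i-1}$ is empty, let $c=1$ and $I_i=\emptyset$. In both cases set $a_i=\phi_j(B_{v,i}(x_c))$. For $i>r$ set $a_i=\phi_j(\emptyset)$, and move to the child $(a_1,\dots,a_q)$. If $x_{c'}$ rejected this child, then $c'$ would belong to $I_r$. But $|I_r|\le q/2^r<1$, so the invariant is preserved.

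The final leaf $\hat v$ is determined by the sequence of the $kr$ selected examples. Assume $kr\le q/2$, and fix any of the $q^{kr}$ sequences of $kr$ indices. Through the formulas for the $a_i$, it describes a leaf that is independent of the examples at all other indices, and there are at least $q/2$ of those. If the examples rejecting this leaf have mass more than $s$, then the other examples all avoid them with probability at most $e^{-sq/2}$. A union bound gives
\[
\Pr[\cD(\Rej(\hat v))>s]\le\min\{1,\ q^{kr}e^{-sq/2}\}.
\]
Integrating over $s\ge0$, we get $\E[\cD(\Rej(\hat v))]\le(2kr\ln q+2)/q$. Inequality~\eqref{eq:final} still holds, and so
\[
R_\cD(\cA')\le R_\cD(\cA)+\frac{2kr\ln q+9}{q}\qquad\text{with}\qquad n=5q .
\]
Choose a prime $q=\Theta((k/\eps)\log^2(k/\eps))$ with a sufficiently large constant. Then $q\ge1/\eps$, $kr\le q/2$, and the last fraction is at most $\eps$.
\end{proof}

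\subsection{Infinite domains}
For a problem of finite pseudo-dimension, we first replace $\mu$ by a finite list. An example then matters only through its losses on that list. We use two known facts. The dual of a set system of VC-dimension $d$ has VC-dimension less than $2^{d+1}$ \citep{Assouad83}. For a set system of VC-dimension at most $d'\ge1$, a sample of $O(d'/\alpha^2)$ independent draws from any distribution estimates the measures of all its sets to within $\alpha$, with positive probability \citep{LLS01}.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $\alpha=\eps/3$, condition on $S$, and let $\mu=\cA(S)$. The sets $\{h:\ell(h,z)>\theta\}$, indexed by the pairs $(z,\theta)$, have VC-dimension less than $2^{d+1}$. Hence there are $h_1,\dots,h_N$ in the support of $\mu$, with $N=O(2^d/\alpha^2)$, whose uniform distribution agrees with $\mu$ to within $\alpha$ on each of these sets. Fix one such list for every $S$. Integrating over $\theta\in[0,1]$ gives
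\[
\frac1N\sum_{i=1}^N\ell(h_i,z)\le\ell(\mu,z)+\alpha\qquad\text{for every }z\in\cZ .
\]

Map each example $z$ to the vector $\tilde z$ with entries $\tilde z_i=\min\{1,\alpha\lceil\ell(h_i,z)/\alpha\rceil\}$. These vectors form a finite domain $\tilde\cZ$ with
\[
\log|\tilde\cZ|\le N\log(2+1/\alpha)\le(1/\alpha)^{d+O(1)} .
\]
Consider the problem on $\tilde\cZ$ with hypotheses $i\in[N]$ and loss $\tilde z_i$. Apply Theorem~\ref{thm:upper} with accuracy $\alpha$ to the learner that uses no examples and outputs a uniform $i$. By the last display we may take $k=O(\log(d+2))$, independently of $S$. Run the resulting deterministic learner on the images of $n$ fresh examples, and return $h_{\hat\imath}$, where $\hat\imath$ is its output. Since $\ell(h_i,z)\le\tilde z_i\le\ell(h_i,z)+\alpha$,
\[
\E[L_\cD(h_{\hat\imath})]\le\frac1N\sum_{i=1}^N\E_{z\sim\cD}[\tilde z_i]+\alpha\le\frac1N\sum_{i=1}^NL_\cD(h_i)+2\alpha\le L_\cD(\mu)+\eps .
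\]
Averaging over $S$ gives~\eqref{eq:goal}.
\end{proof}

\appendix

\section{Tournaments}
\label{sec:tournament}
For completeness, we give the argument of \citet{Erdos63} with the constant used above.

\begin{proof}[Proof of Lemma~\ref{lem:tournament}]
For each pair of distinct elements of $V$, let an independent fair coin decide which one beats the other. For a fixed set of $t$ elements, the probability that no element beats all of them is $(1-2^{-t})^{8^t-t}$. Since $2^t\ge2t$, we have $8^t-t\ge3t^22^t$, so this probability is at most $e^{-3t^2}$. There are at most $8^{t^2}$ such sets, and $8<e^3$. Hence there is an outcome in which every set $B$ of at most $t$ elements is beaten by a common element, which we call $\phi(B)$. If both $\phi(B')\in B$ and $\phi(B)\in B'$, then $\phi(B)$ and $\phi(B')$ beat each other, which is impossible.
\end{proof}

The exponential size of $V$ is necessary. Given any map $\phi$ as in the lemma, let $\phi(B)$ beat every element of $B$. This relation is asymmetric, so it extends to a tournament in which any $t$ elements are beaten by a common element. \citet{Erdos63} showed that such a tournament has at least $2^{t+1}-1$ vertices. A stronger version of Lemma~\ref{lem:tournament} therefore cannot improve on the squaring in Lemma~\ref{lem:tree}.

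\end{document}
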